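# NECESSARY CONDITIONS FOR NONCONVEX LIPSCHITZIAN INCLUSIONS OF GOURSAT-DARBOUX TYPE WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Necessary conditions of Euler-Lagrange type are proved for state-constrained inclusions $x_{t\tau}\in a(t,\tau,x,x_t,x_\tau)$ whose data may be nonconvex and are Lipschitzian near the optimal solution. The conjugate function depends on two additional variables, one for each family of characteristics. An example shows that a continuum of their values can be indispensable. For globally Lipschitzian data, Weierstrass conditions hold at points and along characteristics. Under a Slater-type assumption, the conditions are necessary and sufficient for convex problems and for a class of nonconvex ones.

## 1. Introduction

Hyperbolic systems with data on the characteristics are among the basic models of control with distributed parameters. Their optimization has been studied both for equations [6, 13, 16] and for inclusions [2, 9–11, 15, 18].

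Our starting point is the theorem of Mahmudov [9, Theorem 5.1]. It gives sufficient conditions of optimality for a convex inclusion $x_{t\tau}\in a(x)$ with state constraints. Set-valued boundary conditions and polyhedral mappings were treated later in [10, 11], and necessary conditions for nonconvex Darboux inclusions were studied in [2, 15, 18]. For controlled equations, nonsmooth data were considered in [13], pointwise state constraints in [6], and variations along characteristics by Srochko [16]. For ordinary inclusions, the standard of comparison is the partially convexified Euler-Lagrange inclusion together with the Weierstrass condition [7, 12, 19].

This article finds a form in which those two conditions hold when $a$ is nonconvex, nonsmooth, and depends also on $x_t$ and $x_\tau$. The difficulty is that $x_t$ and $x_\tau$ do not depend compactly on $x_{t\tau}$, so approximate conjugate functions can oscillate from one characteristic to the next. We prove that the direct analogue of the one-dimensional theorem is false, and that it becomes true once every characteristic carries a label from $[0,1]$. To our knowledge both facts are new. The material falls into four parts.

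The first part (Section 2) poses the problem and lists the tools from nonsmooth analysis.

The second part (Section 3) contains an estimate for approximate solutions and a limit theorem for oscillating conjugate systems.

The third part (Section 4) proves the main result, Theorem 4.1. Its conjugate inclusion requires a Lipschitz condition near the optimal solution, and its Weierstrass conditions require a global one. No convexity, boundedness of values, or relaxation property is assumed.

The fourth part (Section 5) extends [9, Theorem 5.1] to measure multipliers. Under the Lipschitz and nondegeneracy conditions it proves the converse, as well as a criterion of optimality for a nonconvex class. It ends with an example in $\mathbb R^3$ in which the conjugate function is forced to be uniformly distributed on a circle.

## 2. Needed facts and statement of the problem

We use the following notions from [14]. A vector $w^*$ is a Fréchet subgradient of $f$ at $w$ if $f(w+\Delta)\ge f(w)+\langle w^*,\Delta\rangle+o(|\Delta|)$. For a locally Lipschitzian $f$, the subdifferential $\partial f(w)$ consists of the limits of Fréchet subgradients at points tending to $w$. The normal cone $N_A(w)$ to a closed set $A$ is obtained in the same way from Fréchet normals. For convex functions and sets these symbols have the meaning of convex analysis. The convex hull is denoted by $\operatorname{co}$.

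*Ekeland's principle* [4]. Let $\Phi$ be continuous and bounded below on a complete metric space, and let $\Phi(u_0)\le\inf\Phi+c\varepsilon$ with $c,\varepsilon>0$. Then some point $u$ with $\Phi(u)\le\Phi(u_0)$ and $\operatorname{dist}(u,u_0)\le c$ minimizes $\Phi+\varepsilon\operatorname{dist}(\cdot,u)$.

*Moreau envelopes.* For a $k$-Lipschitzian $f$, the function $f_\eta(w)=\min_{w'}\{f(w')+|w-w'|^2/(2\eta)\}$ is $k$-Lipschitzian, and $|f_\eta-f|\le k^2\eta$. If $w'$ attains the minimum, then $w^*=(w-w')/\eta$ is a Fréchet subgradient of $f$ at $w'$, and

$$|w^*|\le k,\qquad |w-w'|\le k\eta,\qquad f_\eta(w+\Delta)\le f_\eta(w)+\langle w^*,\Delta\rangle+\frac{|\Delta|^2}{2\eta}.\tag{2.1}$$

Let $Q=[0,1]^2$ and $q=(t,\tau)$. The relation $q'\ge q$ is understood coordinatewise, and $\|\cdot\|_s$ is the norm of $L^s(Q)$. Put

$$T_1d(q)=\int_0^\tau d(t,\tau')\,d\tau',\qquad T_2d(q)=\int_0^td(t',\tau)\,dt',\qquad T_0=T_1T_2,\qquad T=(T_0,T_1,T_2).$$

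The adjoints $T_1^*$ and $T_2^*$ integrate over $[\tau,1]$ and $[t,1]$, respectively. We have $\|T_id\|_s\le\|d\|_s$ and $\|T_0d\|_\infty\le\|d\|_1$.

We study the problem

$$I(x)=\iint_Qg(q,x,x_t,x_\tau,x_{t\tau})\,dq\longrightarrow\inf,\tag{2.2}$$

$$x_{t\tau}\in a(q,x,x_t,x_\tau)\ \text{ a.e.},\qquad x(t,0)=\alpha(t),\quad x(0,\tau)=\beta(\tau),\tag{2.3}$$

$$x(q)\in F(q)\ \text{ for all }q\in Q,\qquad x(1,1)\in C.\tag{2.4}$$

The functions $\alpha,\beta:[0,1]\to\mathbb R^n$ are absolutely continuous, with $\alpha(0)=\beta(0)$. The sets $F(q)$ and $C$ are nonempty and closed, and $a(q,\cdot)$ has a closed graph in $\mathbb R^{3n}\times\mathbb R^n$. The real function $g$ and the function

$$\rho(q,z,v)=\operatorname{dist}(v,a(q,z))$$

are Lebesgue$\times$Borel measurable.

Solutions are sought in the form $x_v=\alpha(t)+\beta(\tau)-\alpha(0)+T_0v$ with $v\in L^1(Q)$, and we often identify $x_v$ with $v$. Write $z[v]=(x,x_t,x_\tau)$ and $w[v]=(z[v],v)$ for $x=x_v$, so that

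$$w[v+d]=w[v]+(Td,d).$$

A solution of (2.3) is *admissible* if it satisfies (2.4) and the integrand in (2.2) is integrable. We fix an admissible solution $\tilde x$, with corresponding $\tilde v,\tilde z,\tilde w$.

**Definition 2.1.** Let $s=1$ or $s=\infty$. The solution $\tilde x$ is an *$L^s$-local minimizer* if, for some $\delta>0$, it is optimal among the admissible solutions with $\|v-\tilde v\|_s\le\delta$.

An optimal solution is a local minimizer in both senses.

**Condition 2.2** (with radius $r\in(0,\infty]$). There is $k\ge1$ such that, for a.e. $q$, the functions $g(q,\cdot)$ and $\rho(q,\cdot)$ are finite and $k$-Lipschitzian on $\{w:|w-\tilde w(q)|\le r\}$.

Let $N_a(q)$ be the normal cone to the graph of $a(q,\cdot)$ at $\tilde w(q)$. The *locally conjugate mapping*, or coderivative, is

$$a^*(q,v^*)=\{z^*:(z^*,-v^*)\in N_a(q)\}.$$

For convex $a$ this agrees with [9]. Under Condition 2.2 we have the known inclusion [17]

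$$\partial\rho(q,\tilde w(q))\subset N_a(q).\tag{2.5}$$

Indeed, let $v'$ be a point of $a(q,z)$ nearest to $v$. If $(z,v')+\Delta$ lies in the graph, then $\rho(q,(z,v)+\Delta)\le\rho(q,z,v)$. A Fréchet subgradient of $\rho$ at $(z,v)$ is therefore a Fréchet normal to the graph at $(z,v')$, and (2.5) follows by taking limits.

The state constraint enters through the set $E(q)$ of all limits

$$\lim_{j\to\infty}\frac{x_j-f_j}{|x_j-f_j|},\qquad q_j\to q,\quad x_j\to\tilde x(q),\quad x_j\notin F(q_j),\tag{2.6}$$

where $f_j$ is a point of $F(q_j)$ nearest to $x_j$. This is the construction used for ordinary inclusions in [3, 19].

**Definition 2.3.** The *nondegeneracy condition* holds if:

1. $C$ is convex, and $F$ is convex-valued and lower semicontinuous;
2. some solution $x^0$ of (2.3) satisfies $x^0(q)\in\operatorname{int}F(q)$ on $Q$ and $x^0(1,1)\in C$;
3. $0\in\operatorname{int}(\mathcal X-C)$, where $\mathcal X$ is the set of values $x(1,1)$ of solutions of (2.3).

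The last requirement is automatic when $C=\mathbb R^n$. The nondegeneracy condition is used only in Theorem 5.3.

## 3. Approximate solutions and limits of conjugate systems

We begin with an estimate obtained by Filippov's successive approximations [5].

**Lemma 3.1.** *Assume Condition 2.2, and put $\kappa=2e^{12k}$ and $r_0=r/(4+16k\kappa)$. Let $v\in L^1(Q)$, and if $r<\infty$ let $\|v-\tilde v\|_\infty\le r_0$. Then (2.3) has a solution $\hat v$ such that*

$$\|\hat v-v\|_s\le\kappa\,\|\rho(\cdot,w[v])\|_s,\qquad s=1,\infty.$$

*Proof.* Put $v^0=v$, and choose measurably a point $v^{i+1}(q)$ of $a(q,z[v^i](q))$ nearest to $v^i(q)$. Then $d_i=|v^{i+1}-v^i|$ equals $\rho(\cdot,w[v^i])$. Since $\rho(\cdot,z[v^i],v^{i+1})=0$, we have

$$d_{i+1}\le k(T_0+T_1+T_2)d_i$$

as long as the Lipschitz condition applies. In the norm $\|e^{-6k(t+\tau)}d\|_s$, each $T_i$ has norm at most $1/(6k)$. The weighted norm of $d_i$ is thus at least halved at every step, and $\sum_i\|d_i\|_s\le\kappa\|d_0\|_s$.

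If $r<\infty$, then $\|d_0\|_\infty\le4kr_0$, and induction gives $\|v^i-\tilde v\|_\infty\le(1+4k\kappa)r_0=r/4$. All arguments therefore stay in the ball of Condition 2.2. The limit $\hat v$ of the $v^i$ satisfies $\rho(\cdot,w[\hat v])=0$ and the stated estimates. □

Let $\Omega=[0,1]^2$, with points $(\omega,\sigma)$. We regard $\omega$ as a label of the characteristic $t=\mathrm{const}$, and $\sigma$ as a label of the characteristic $\tau=\mathrm{const}$. A bar denotes integration over the labels. With a function $\xi=(\xi^0,\xi^1,\xi^2)\in L^\infty(Q\times\Omega;\mathbb R^{3n})$ we associate

$$
\begin{aligned}
P(q,\omega)&=\int_\tau^1\!\!\int_0^1\xi^1(t,\tau',\omega,\sigma)\,d\sigma\,d\tau',\\
R(q,\sigma)&=\int_t^1\!\!\int_0^1\xi^2(t',\tau,\omega,\sigma)\,d\omega\,dt'.
\end{aligned}\tag{3.1}
$$

The next lemma replaces the compactness of conjugate arcs in the one-dimensional theory. Its proof uses Young measures on a space of curves. The two labels resemble the row and column variables in the representation of exchangeable arrays [1].

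**Lemma 3.2.** *Let $\xi_j:Q\to\mathbb R^{3n}$ be measurable with $|\xi_j|\le M$, and put $y_j=T_1^*\xi_j^1+T_2^*\xi_j^2$. After passing to a subsequence, there is $\xi\in L^\infty(Q\times\Omega;\mathbb R^{3n})$ such that $\xi_j\to\bar\xi$ in the weak-star topology of $L^\infty(Q)$ and, a.e. on $Q\times\Omega$,*

$$\xi(q,\omega,\sigma)\in\operatorname{co}\{z^*:(z^*,P(q,\omega)+R(q,\sigma))\in\Gamma(q)\}.\tag{3.2}$$

*Here $\Gamma(q)$ is the set of cluster points of the sequence $(\xi_j(q),y_j(q))$.*

*Proof.* We may take the $\xi_j$ to be Borel. Let $\mathcal K$ be the compact set of $M$-Lipschitzian functions $f:[0,1]\to\mathbb R^n$ with $f(1)=0$, and let $X=[0,1]\times\mathcal K$. Define mappings into $X$ by

$$A_j(t)=\big(t,\,T_1^*\xi_j^1(t,\cdot)\big),\qquad B_j(\tau)=\big(\tau,\,T_2^*\xi_j^2(\cdot,\tau)\big).$$

Let $\nu_j^1$ and $\nu_j^2$ be the images of Lebesgue measure under $A_j$ and $B_j$. Under $q\mapsto(A_j(t),B_j(\tau))$, the image of $dq$ is $\nu_j^1\otimes\nu_j^2$. The image of $\xi_j\,dq$ is a vector measure dominated by $M\nu_j^1\otimes\nu_j^2$.

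Along a subsequence, $\nu_j^i\to\nu^i$ weakly and the vector measures converge as well. The domination persists in the limit, so the limit vector measure has a bounded Borel density $\Xi$ with respect to $\nu^1\otimes\nu^2$.

Denote the points of $X\times X$ by $(t,f_1,\tau,f_2)$, and put $y=f_1(\tau)+f_2(t)$. Let $D$ be the closed ball of radius $2M$ in $\mathbb R^n$. For $\varphi\in C(X\times X)$ and $H\in L^1(Q;C(D))$ we have

$$\iint_Q\varphi(A_j,B_j)\,H(q,y_j)\,(1,\xi_j)\,dq\longrightarrow\int\varphi\,H(q,y)\,(1,\Xi)\,d\nu^1d\nu^2.\tag{3.3}$$

For continuous $H$ this is the weak convergence just obtained. The general case follows by density, because all the product measures have Lebesgue measure as their $q$-marginal.

Take $\varphi=\varphi(t,f_1)$, and let $H$ be the indicator of $\{\tau\ge\tau_0\}$. The $\xi^1$-component of the left side of (3.3) is $\int\varphi\,f_1(\tau_0)\,d\nu_j^1$. Hence, for $\nu^1$-a.e. $(t,f_1)$,

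$$f_1(\tau_0)=\int_{\{\tau\ge\tau_0\}}\Xi^1(t,f_1,\tau,f_2)\,d\nu^2(\tau,f_2).\tag{3.4}$$

This holds first for rational $\tau_0$ and then, by continuity, for all $\tau_0$. There is a symmetric identity for $f_2$.

Next, for $e\in\mathbb Q^{3n}$ and $l\in\mathbb N$, take

$$H(q,y)=\limsup_j\big\{\langle e,\xi_j(q)\rangle-l|y-y_j(q)|\big\}=\max_{(z^*,y')\in\Gamma(q)}\big\{\langle e,z^*\rangle-l|y-y'|\big\}.$$

This function is measurable in $q$, Lipschitzian in $y$, and bounded on $Q\times D$. By the definition of $\Gamma(q)$,

$$\limsup_j\big[\langle e,\xi_j(q)\rangle-H(q,y_j(q))\big]\le0.$$

Fatou's lemma and (3.3), applied with arbitrary $\varphi\ge0$, give $\langle e,\Xi\rangle\le H(q,y)$ a.e. As $l\to\infty$, the right side decreases to the support function at $e$ of the compact set $\{z^*:(z^*,y)\in\Gamma(q)\}$. The limit is $-\infty$ if that set is empty. So, almost everywhere, the set is nonempty and its convex hull contains $\Xi$.

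Finally, every probability kernel into a compact metric space is a measurable image of the uniform distribution on $[0,1]$; see [8, Lemma 3.22]. By disintegration, there are Borel mappings $A(t,\omega)=(t,f_1^{t,\omega})$ and $B(\tau,\sigma)=(\tau,f_2^{\tau,\sigma})$ that carry Lebesgue measure on the square to $\nu^1$ and $\nu^2$. Set

$$\xi(q,\omega,\sigma)=\Xi(A(t,\omega),B(\tau,\sigma)).$$

By (3.4) and its analogue, $P=f_1^{t,\omega}(\tau)$ and $R=f_2^{\tau,\sigma}(t)$, which proves (3.2). The weak-star convergence is (3.3) with $\varphi=1$ and $H=H(q)$. □

## 4. Approximation of the problem and necessary conditions for optimality

The multipliers are a number $\lambda\ge0$, a vector $\zeta\in\mathbb R^n$, a finite Borel measure $\mu\ge0$ on $Q$, a bounded Borel function $\gamma:Q\to\mathbb R^n$, and a function $\xi\in L^\infty(Q\times\Omega;\mathbb R^{3n})$. With $P$ and $R$ from (3.1), they determine the *conjugate function*

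$$
\begin{gathered}
x^*(q,\omega,\sigma)=S(q)+P(q,\omega)+R(q,\sigma),\\
S(q)=\zeta+\int_{\{q'\ge q\}}\gamma\,d\mu+T_0^*\bar\xi^0(q).
\end{gathered}\tag{4.1}
$$

**Theorem 4.1.** *Let $\tilde x$ be an $L^\infty$-local minimizer of (2.2)–(2.4), and let Condition 2.2 hold with some $r>0$. Then there are multipliers such that*

(i) $\lambda+\mu(Q)+|\zeta|=1$;

(ii) $\zeta\in N_C(\tilde x(1,1))$, *and* $\gamma(q)\in\operatorname{co}E(q)$ *for $\mu$-a.e. $q$;*

(iii) *a.e. on* $Q\times\Omega$,

$$\xi(q,\omega,\sigma)\in\operatorname{co}\big\{z^*:(z^*,-x^*(q,\omega,\sigma))\in\lambda\,\partial g(q,\tilde w(q))+N_a(q)\big\}.$$

*If $\tilde x$ is an $L^1$-local minimizer and $r=\infty$, the multipliers can be chosen to satisfy, in addition, the following conditions.*

(iv) *For a.e. $(q,\omega,\sigma)$, the point $\tilde v(q)$ minimizes $\langle x^*(q,\omega,\sigma),v\rangle+\lambda g(q,\tilde z(q),v)$ over $v\in a(q,\tilde z(q))$.*

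(v) *For a.e. $t$, the function $\tilde x_t(t,\cdot)$ is a global solution, among absolutely continuous functions $y(\tau)$, of the problem*

$$
\begin{gathered}
\int_0^1\big[\lambda g(q,\tilde x,y,\tilde x_\tau,y')+\langle S+\bar R,y'\rangle\big]\,d\tau\longrightarrow\inf,\\
y'\in a(q,\tilde x,y,\tilde x_\tau),\qquad y(0)=\alpha'(t).
\end{gathered}
$$

*For a.e. $\tau$, the function $\tilde x_\tau(\cdot,\tau)$ solves the symmetric problem, with $S+\bar P$ in place of $S+\bar R$.*

*Proof.* Combining Ekeland's principle, exact penalization, and quadratic smoothing is a device of the one-dimensional theory [3, 7, 19]. The variations on strips follow the idea of [16].

Put $s=\infty$ for the first assertion and $s=1$ for the second. When $s=\infty$ we may take $r<\infty$, and we compose $g(q,\cdot)$ and $\rho(q,\cdot)$ with the projection onto the ball of Condition 2.2. This changes nothing for $\|v-\tilde v\|_\infty\le r/4$. In both cases $g$ and $\rho$ are now globally $k$-Lipschitzian in $w$.

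*Step 1. Penalization.* Take $\delta\le r_0$ as in Definition 2.1. The solutions of (2.3) with $\|v-\tilde v\|_s\le\delta$ form a complete metric space $\mathcal A$ under $\|\cdot\|_s$. For small $\varepsilon>0$ put

$$\Psi(v)=\max\Big\{I(x_v)-I(\tilde x)+\varepsilon^4,\ \sup_q\operatorname{dist}(x_v(q),F(q)),\ \operatorname{dist}(x_v(1,1),C)\Big\}.$$

This functional is $4k$-Lipschitzian on $L^1(Q)$ and positive on $\mathcal A$, and $\Psi(\tilde v)=\varepsilon^4$. Ekeland's principle gives $v_\varepsilon\in\mathcal A$ such that

$$
\begin{gathered}
\|v_\varepsilon-\tilde v\|_s\le\varepsilon,\qquad \vartheta:=\Psi(v_\varepsilon)\in(0,\varepsilon^4],\\
\Psi(v)+\varepsilon^3\|v-v_\varepsilon\|_s\ge\vartheta\quad\text{for }v\in\mathcal A.
\end{gathered}
$$

Let $b=\vartheta$ if $s=\infty$, and $b=1/\varepsilon$ if $s=1$. Put $K=4k\kappa$ and

$$V=\{v:\|v-v_\varepsilon\|_1\le\vartheta,\ \|v-v_\varepsilon\|_\infty\le b\},\qquad \Pi(v)=\iint_Q\rho(q,w[v])\,dq.$$

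For $v\in V$ we have $\|v-v_\varepsilon\|_s\le\vartheta$, and hence $\|\rho(\cdot,w[v])\|_s\le4k\vartheta$. The solution $\hat v$ from Lemma 3.1 thus satisfies $\|\hat v-v_\varepsilon\|_s\le(1+K)\vartheta$. For small $\varepsilon$ it lies in $\mathcal A$, and

$$\Psi(v)+K\Pi(v)\ge\Psi(\hat v)\ge\vartheta-\varepsilon^3(1+K)\vartheta\ge(1-\varepsilon^2)\vartheta,\qquad v\in V.\tag{4.2}$$

*Step 2. Discretization of the state constraint and smoothing.* Fix $\eta\in(0,\varepsilon]$. The set $\{x_v:v\in V\}$ is precompact in $C(Q)$ by the Arzelà-Ascoli theorem. Choose a finite $\eta$-net in it. For each member of the net, choose a point where its distance from $F$ is within $\eta$ of the supremum. This gives points $q_1,\dots,q_m$ such that

$$\max_{1\le i\le m}\operatorname{dist}(x_v(q_i),F(q_i))\ge\sup_q\operatorname{dist}(x_v(q),F(q))-3\eta,\qquad v\in V.$$

Put $F_i=F(q_i)$ for $i\ge1$, $q_0=(1,1)$, and $F_0=C$. Choose $l\ge2$ with $(m+2)^{1/l}\le1+\eta$. Using Moreau envelopes in $w$, define

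$$
\begin{gathered}
G(v)=\iint_Qg_\eta(q,w[v])\,dq-I(\tilde x)+\varepsilon^4,\qquad \Pi_\eta(v)=\iint_Q\rho_\eta(q,w[v])\,dq,\\
\Psi_\eta(v)=\Big[(G(v)^+)^l+\sum_{i=0}^m\operatorname{dist}(x_v(q_i),F_i)^l\Big]^{1/l}.
\end{gathered}
$$

We take $\eta$ so small that $|\Psi_\eta-\Psi|+K|\Pi_\eta-\Pi|\le\varepsilon^2\vartheta$ on $V$. By (4.2), the functional $J=\Psi_\eta+K\Pi_\eta$ satisfies $J(v_\varepsilon)\le\inf_VJ+3\varepsilon^2\vartheta$. A second application of Ekeland's principle, now in $(V,\|\cdot\|_1)$, gives $u=u_\varepsilon\in V$ with

$$\|u-v_\varepsilon\|_1\le3\varepsilon\vartheta,\qquad J(v)+\varepsilon\|v-u\|_1\ge J(u)\quad\text{for }v\in V.\tag{4.3}$$

For small $\varepsilon$, the $L^1$ constraint in $V$ is inactive at $u$, and

$$\Psi_\eta(u)\ge(1-12k\varepsilon-\varepsilon^2)\vartheta>0.$$

Since $\vartheta\le b$, the complement of $Q_\varepsilon=\{q:|u-v_\varepsilon|\le b/2\}$ has measure at most $6\varepsilon$.

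Let $f_i$ be a point of $F_i$ nearest to $x_u(q_i)$. Let $e_i$ be the unit vector in the direction of $x_u(q_i)-f_i$, with $e_i=0$ if this difference vanishes. Put

$$
\begin{gathered}
\lambda_\varepsilon=\Big(\frac{G(u)^+}{\Psi_\eta(u)}\Big)^{l-1},\qquad \mu_i=\Big(\frac{|x_u(q_i)-f_i|}{\Psi_\eta(u)}\Big)^{l-1},\\
m_\varepsilon(q)=\sum_{i:\,q_i\ge q}\mu_ie_i,\qquad L_\varepsilon=\lambda_\varepsilon g_\eta+K\rho_\eta.
\end{gathered}
$$

The $l$th powers of the fractions sum to one. Together with Hölder's inequality this gives

$$1\le\lambda_\varepsilon+\sum_{i=0}^m\mu_i\le1+\varepsilon.\tag{4.4}$$

Replace $\operatorname{dist}(x_v(q_i),F_i)$ by $|x_v(q_i)-f_i|$ in $\Psi_\eta$. The result majorizes $\Psi_\eta$, agrees with it at $u$, and is differentiable there as a function of $G(v),x_v(q_0),\dots,x_v(q_m)$. These arguments are Lipschitzian on $L^1(Q)$. Therefore (4.3) implies, for fixed $\varepsilon$ and all $d$ with $|u+d-v_\varepsilon|\le b$,

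$$\iint_Q\big[L_\varepsilon(w[u]+(Td,d))-L_\varepsilon(w[u])+\langle m_\varepsilon,d\rangle+\varepsilon|d|\big]dq\ge-o(\|d\|_1).\tag{4.5}$$

Here and below the argument $q$ of $L_\varepsilon$ is omitted.

The function $L_\varepsilon$ is $M$-Lipschitzian, with $M=(1+K)k$. By (2.1) and measurable selection, there is a measurable pair $(\xi_\varepsilon,\chi_\varepsilon):Q\to\mathbb R^{3n}\times\mathbb R^n$, bounded by $M$, such that

$$L_\varepsilon(w[u]+\Delta)\le L_\varepsilon(w[u])+\langle(\xi_\varepsilon,\chi_\varepsilon),\Delta\rangle+\frac{1+K}{2\eta}|\Delta|^2\quad\text{for all }\Delta,\tag{4.6}$$

$$(\xi_\varepsilon,\chi_\varepsilon)(q)\in\lambda_\varepsilon\partial g(q,w')+K\partial\rho(q,w''),\tag{4.7}$$

where $w'$ and $w''$ are within $k\varepsilon$ of $w[u](q)$. Define

$$p_\varepsilon=m_\varepsilon+T_0^*\xi_\varepsilon^0+T_1^*\xi_\varepsilon^1+T_2^*\xi_\varepsilon^2.$$

*Step 3. Three kinds of variations.* In this step $\varepsilon$ is fixed and $h\downarrow0$.

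First take $d=hd_0$ in (4.5), where $d_0$ is bounded and vanishes outside $Q_\varepsilon$. By (4.6),

$$\iint_Q\big[\langle p_\varepsilon+\chi_\varepsilon,d_0\rangle+\varepsilon|d_0|\big]dq\ge0.$$

Consequently,

$$|p_\varepsilon+\chi_\varepsilon|\le\varepsilon\quad\text{a.e. on }Q_\varepsilon.\tag{4.8}$$

Second, let $c\in\mathbb R^n$ with $|c|\le b$, and put $d_c=v_\varepsilon+c-u$. Take $d=1_Dd_c$, where $D$ is a square of side $h$. Then $\|Td\|_\infty=O(h)$ and $\|Td\|_1=O(h^2)$, so $\|Td\|_2^2=O(h^3)$. Outside $D$ we use (4.6) with $\Delta=(Td,0)$. On $D$ we use

$$L_\varepsilon(z[u]+Td,u+d)\le L_\varepsilon(z[u],u+d)+\langle\xi_\varepsilon,Td\rangle+2M|Td|.$$

The error terms contribute $O(h^3)$ to (4.5). After division by $h^2$, Lebesgue's differentiation theorem gives

$$L_\varepsilon(z[u],u+d_c)-L_\varepsilon(w[u])+\langle p_\varepsilon,d_c\rangle+\varepsilon|d_c|\ge0\quad\text{a.e. on }Q.\tag{4.9}$$

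Third, let $c=c(\tau)$ be measurable with $|c|\le b$, and define $d_c$ as before. Take $d=1_Dd_c$ for the strip $D=[t,t+h]\times[0,1]$. Now $T_1d=1_DT_1d_c$, while $T_0d$ and $T_2d$ are uniformly $O(h)$. Put

$$\beta_h=\langle\xi_\varepsilon^0,T_0d\rangle+\langle\xi_\varepsilon^2,T_2d\rangle.$$

Outside $D$, the increment of $L_\varepsilon$ in (4.5) is at most $\beta_h+O(h^2)$, by (4.6). On $D$ it is at most

$$L_\varepsilon(w[u]+(0,T_1d_c,0,d_c))-L_\varepsilon(w[u])+\beta_h+O(h).$$

The error terms contribute $O(h^2)$. Dividing by $h$, we obtain for a.e. $t$

$$\int_0^1\big[L_\varepsilon(w[u]+(0,T_1d_c,0,d_c))-L_\varepsilon(w[u])+\langle p_\varepsilon-T_1^*\xi_\varepsilon^1,d_c\rangle+\varepsilon|d_c|\big]d\tau\ge0.\tag{4.10}$$

*Step 4. Passage to the limit.* Let $\varepsilon\to0$ along a summable sequence, from which we extract subsequences as needed. We have $v_\varepsilon\to\tilde v$ and $w[u_\varepsilon]\to\tilde w$ in $L^1$ and a.e. By the Borel-Cantelli lemma, a.e. $q$ belongs to $Q_\varepsilon$ for all but finitely many terms of the sequence.

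We may assume that $\lambda_\varepsilon\to\lambda$ and $\mu_0e_0\to\zeta$. We may also assume that the measures $\sum_{i\ge1}\mu_i\delta_{(q_i,e_i)}$, on the product of $Q$ and the unit sphere, converge weakly to a measure $\hat\mu$. Let $\mu$ be the marginal of $\hat\mu$ on $Q$, and let $\gamma(q)$ be the barycentre of its conditional measure at $q$.

Condition (i) follows from (4.4). The vector $\mu_0e_0$ is a Fréchet normal to $C$ at $f_0$, and $f_0\to\tilde x(1,1)$, so $\zeta\in N_C(\tilde x(1,1))$. Every point $(q,e)$ of the support of $\hat\mu$ is a limit of atoms $(q_i,e_i)$. Since $x_{u_\varepsilon}\to\tilde x$ uniformly, such a point satisfies $e\in E(q)$. This proves (ii).

Apply Lemma 3.2 to the $\xi_\varepsilon$ to obtain $\xi$. Only countably many lines parallel to the axes have positive $\mu$-measure. Hence

$$m_\varepsilon+T_0^*\xi_\varepsilon^0\to S\quad\text{boundedly and a.e.}$$

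Thus (3.2) says that, a.e. on $Q\times\Omega$,

$$\xi\in\operatorname{co}\{z^*:(z^*,x^*)\text{ is a cluster point of }(\xi_\varepsilon(q),p_\varepsilon(q))\}.\tag{4.11}$$

By (4.7) and (4.8), every such cluster point satisfies

$$(z^*,-x^*)\in\lambda\partial g(q,\tilde w(q))+K\partial\rho(q,\tilde w(q)).$$

In view of (2.5), this proves (iii).

Now let $s=1$. Then $b\to\infty$, and $L_\varepsilon\to L:=\lambda g+K\rho$ locally uniformly in $w$. The set in (4.11) is nonempty, so $x^*(q,\omega,\sigma)$ is a cluster point of $p_\varepsilon(q)$. From (4.9) we get

$$L(\tilde z,\tilde v+c)-L(\tilde w)+\langle x^*,c\rangle\ge0$$

for all rational $c$, and by continuity for all $c$. Since $\rho$ vanishes on the graph of $a$, this gives (iv).

Finally, fix a bounded function $c(\tau)$. Then $d_c\to c$ in $L^1(Q)$, and $p_\varepsilon-T_1^*\xi_\varepsilon^1\to S+\bar R$ in the weak-star topology of $L^\infty(Q)$. The increments of $L_\varepsilon$ in (4.10) converge in $L^1(Q)$. Integrating (4.10) over an arbitrary measurable set of values of $t$ and passing to the limit, we find that for a.e. $t$

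$$\int_0^1\big[L(\tilde w+(0,T_1c,0,c))-L(\tilde w)+\langle S+\bar R,c\rangle\big]d\tau\ge0.$$

The left side is continuous in $c\in L^1(0,1)$. By separability, the inequality holds for all such $c$ outside a single null set of values of $t$. For a feasible $y$ in (v), take $c=y'-\tilde v(t,\cdot)$. The terms containing $\rho$ vanish, and the first half of (v) follows. Strips in the other direction give the second half. □

**Corollary 4.2.** *Under the first set of hypotheses of Theorem 4.1, suppose that $a=a(q,x)$ and $g=g(q,x)$. Then the multipliers can be chosen independent of the labels, with $x^*=S$ and*

$$x^*_{t\tau}=\xi^0+\gamma\mu,\qquad \xi^0(q)\in\operatorname{co}\big[a^*(q,x^*(q))+\lambda\partial g(q,\tilde x(q))\big]\ \text{ a.e.}$$

*The equation holds in the sense of distributions inside $Q$. Under the second set of hypotheses, $\tilde v(q)$ also minimizes $\langle x^*(q),v\rangle$ over $a(q,\tilde x(q))$ for a.e. $q$.*

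*Proof.* Condition (iii) gives $\xi^1=\xi^2=0$, so $P=R=0$. The convex set in (iii) is then independent of the labels, and $\xi$ can be replaced by $\bar\xi$. □

*Remark 4.3.* As for ordinary inclusions, Theorem 4.1 carries no information if $0\in\operatorname{co}E(q)$ for some $q$. The same is true if $E(q)\neq\varnothing$ at a point with $t\tau=0$. Neither situation occurs in Theorem 5.3 below, where every set of multipliers has $\lambda>0$.

## 5. Necessary and sufficient conditions for optimality

We call the problem *convex* if the graphs of $a(q,\cdot)$, the functions $g(q,\cdot)$, and the sets $F(q)$ and $C$ are convex. Put

$$\Lambda(x)=\int_Q\langle\gamma,x-\tilde x\rangle\,d\mu+\langle\zeta,x(1,1)-\tilde x(1,1)\rangle.$$

The first theorem is the argument of [9] in integral form. It needs neither closedness nor Condition 2.2.

**Theorem 5.1.** *Let the problem be convex. Suppose there are functions $\xi^0\in L^1(Q)$ and $\xi^1,\xi^2\in L^\infty(Q)$, a vector $\zeta\in N_C(\tilde x(1,1))$, a finite measure $\mu\ge0$, and a $\mu$-integrable function $\gamma$ with $\gamma(q)\in N_{F(q)}(\tilde x(q))$ $\mu$-a.e., such that*

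$$x^*(q)=\zeta+\int_{\{q'\ge q\}}\gamma\,d\mu+\sum_{i=0}^2T_i^*\xi^i(q)\tag{5.1}$$

*satisfies*

$$(\xi,-x^*)\in\partial g(q,\tilde w)+N_a(q)+\big(N_{F(q)}(\tilde x)\times\{0\}\big)\quad\text{a.e.}\tag{5.2}$$

*Then $\tilde x$ is optimal.*

*Proof.* Let $x=x_v$ be admissible and put $d=v-\tilde v$. By (5.2) and convexity,

$$g(q,w[v])-g(q,\tilde w)\ge\langle\xi,Td\rangle-\langle x^*,d\rangle.$$

By (5.1) and Fubini's theorem, the integral of the right side equals $-\Lambda(x)$. This is nonnegative by (2.4). □

*Remark 5.2.* To recover [9, Theorem 5.1], take $\xi^0=x^*_{t\tau}$, $\xi^1=\xi^2=0$, and $\zeta=0$. Let $\mu$ be length measure on the sides $\tau=1$ and $t=1$, with $\gamma=-x_t^*(t,1)$ and $\gamma=-x_\tau^*(1,\tau)$, respectively.

The requirement $x^*(0,0)=0$ of [9] is not used, and it is not a necessary condition. Indeed, for $n=1$, $a\equiv[-1,1]$, $g=x$, and $F\equiv\mathbb R$, the other conditions force $x^*=(1-t)(1-\tau)$.

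**Theorem 5.3.** *Let the nondegeneracy condition hold.*

(a) *Suppose that the problem is convex and that Condition 2.2 holds with some $r>0$. Then $\tilde x$ is optimal if and only if multipliers as in Theorem 5.1 exist.*

(b) *Suppose that Condition 2.2 holds with $r=\infty$ and that*

$$a=a(q,x_t),\qquad g=g_0(q,x,x_\tau)+g_1(q,x_t,x_{t\tau}),$$

*where $g_0(q,\cdot)$ is convex, while $a$ and $g_1$ may be nonconvex. Then $\tilde x$ is optimal if and only if conditions (ii), (iii), and (v) of Theorem 4.1 can be satisfied with $\lambda=1$. Moreover, every $L^1$-local minimizer is optimal.*

*Proof.* Let $e\in E(q)$ and $f\in F(q)$. In the notation of (2.6), $f_j\to\tilde x(q)$, and lower semicontinuity provides points $f_j'\in F(q_j)$ tending to $f$. From $\langle x_j-f_j,f_j'-f_j\rangle\le0$ we obtain $\langle e,f-\tilde x(q)\rangle\le0$. Since $|e|=1$, the inequality is strict for interior points $f$. Thus (ii) implies

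$$\gamma(q)\in N_{F(q)}(\tilde x(q)),\qquad\langle\gamma(q),x^0(q)-\tilde x(q)\rangle<0\qquad\mu\text{-a.e.}\tag{5.3}$$

We claim that in both cases the multipliers of Theorem 4.1 satisfy

$$\lambda\big(I(x)-I(\tilde x)\big)+\Lambda(x)\ge0\tag{5.4}$$

for every solution $x=x_v$ of (2.3). The first term is understood to be zero when $\lambda=0$.

In case (a), the set $\lambda\partial g+N_a$ is convex. Averaging (iii) over the labels gives

$$(\bar\xi,-\bar x^*)\in\lambda\partial g(q,\tilde w)+N_a(q),$$

and $\bar x^*$ is given by (5.1) with $\bar\xi$ in place of $\xi$. The computation in the proof of Theorem 5.1 yields (5.4).

In case (b), condition (iii) gives $(\bar\xi^0,\bar\xi^2)\in\lambda\partial g_0(q,\tilde x,\tilde x_\tau)$. With $d=v-\tilde v$, it follows that

$$
\begin{aligned}
\iint_Q\langle S+\bar R,d\rangle\,dq&=\Lambda(x)+\iint_Q\big[\langle\bar\xi^0,T_0d\rangle+\langle\bar\xi^2,T_2d\rangle\big]dq\\
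&\le\Lambda(x)+\lambda\iint_Q\big[g_0(q,x,x_\tau)-g_0(q,\tilde x,\tilde x_\tau)\big]dq.
\end{aligned}
$$

For a.e. $t$, the function $y=x_t(t,\cdot)$ is feasible in (v). Hence

$$\iint_Q\big[\lambda g_1(q,x_t,v)-\lambda g_1(q,\tilde x_t,\tilde v)+\langle S+\bar R,d\rangle\big]dq\ge0.$$

The last two inequalities give (5.4).

Suppose that $\lambda=0$. Then (5.4) with $x=x^0$, together with (5.3), forces $\mu=0$. It follows that $\langle\zeta,y-c\rangle\ge0$ for all $y\in\mathcal X$ and $c\in C$, so $\zeta=0$. This contradicts (i).

We may therefore divide $\zeta$, $\mu$, and $\xi$ by $\lambda$, which proves necessity in both cases. Sufficiency in (a) is Theorem 5.1. In (b) it follows from (5.4), since $\Lambda(x)\le0$ for admissible $x$. The proof of necessity in (b) used only $L^1$-local minimality, and this gives the last assertion. □

*Remark 5.4.* For the problem of [9], Condition 2.2 holds with some $r>0$ whenever $a$ is closed, $\tilde x(Q)\subset\operatorname{int}\operatorname{dom}a$, and $\tilde x_{t\tau}$ is essentially bounded. The reason is that a convex function bounded on a ball is Lipschitzian on each smaller concentric ball.

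We finish with an example showing that the labels in Theorem 4.1 cannot be removed. Identify $\mathbb R^2$ with $\mathbb C$, and write $x=(y,Y)\in\mathbb R\times\mathbb C$. For $r>0$ put

$$
\begin{gathered}
\ell(r)=\big(1+\log^+(1/r)\big)^{1/2},\qquad\theta(t,r)=\operatorname{dist}(t\ell(r),4\pi\mathbb Z)\in[0,2\pi],\\
h(\phi)=5+\sum_{j\ge1}2^{-j}\cos j\phi,\qquad B(\tau,\theta)=e^{i\theta}(h+ih')(\theta-4\pi\tau).
\end{gathered}
$$

Since $\sum_j(j^2-1)2^{-j}=5$, we have $h+h''\ge0$. Also,

$$\frac{\partial}{\partial\theta}\langle e^{i\phi},B(\tau,\theta)\rangle=-(h+h'')(\theta-4\pi\tau)\sin(\theta-\phi).$$

Therefore

$$\langle e^{i\phi},B(\tau,\theta)\rangle\le h(\phi-4\pi\tau),\quad\text{with equality for }\theta=\phi.\tag{5.5}$$

Take zero boundary data and $F\equiv C=\mathbb R^3$. Consider the inclusion

$$y_{t\tau}\in[-1,1],\qquad Y_{t\tau}=f:=\begin{cases}y\,B(\tau,\theta(t,|y|)),&\tau\le1/2,\\-2i\,\theta(t,|Y_t|)\,Y_t,&\tau>1/2,\end{cases}\tag{5.6}$$

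where the two expressions are set equal to zero at $y=0$ and $Y_t=0$, respectively. The integrand is

$$g=\operatorname{Re}Y_{t\tau}-5y\,1_{\{\tau\le1/2\}}+\psi(|y_{t\tau}|),\qquad\psi(r)=\frac{c_0r}{\ell(r)},\quad\psi(0)=0.\tag{5.7}$$

Since $r|\ell'(r)|\le1/(2\ell(r))$, Condition 2.2 holds with infinite radius. On $(0,1)$ the derivative $\psi'=c_0(\ell^{-1}+\ell^{-3}/2)$ is increasing, and it tends to zero at the origin.

**Theorem 5.5.** *If $c_0$ is large enough, then $\tilde x=0$ is optimal in the problem (5.6), (5.7). Let $x^*=(y^*,Y^*)$ correspond to any multipliers satisfying (i)–(iii). Then $x^*$ is independent of $\sigma$, and for a.e. $q$ with $\tau\le1/2$ the function $\omega\mapsto1+Y^*(q,\omega)$ is uniformly distributed on the unit circle.*

*In particular, (i)–(iii) cannot be satisfied by a single conjugate function $x^*(q)$, or by one that takes only countably many values at each $q$.*

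*Proof.* Consider a solution with $m=\|y_{t\tau}\|_1\in(0,1]$, and put

$$Z(t)=Y_t(t,1/2)=\int_0^{1/2}y\,B(\tau,\theta(t,|y|))\,d\tau.$$

For $\tau\ge1/2$ the modulus of $Y_t$ is constant in $\tau$, so $Y_t(t,1)=e^{-i\theta(t,|Z|)}Z$. The first two terms of (5.7) thus contribute

$$I_0=\int_0^1\langle e^{i\theta(t,|Z|)},Z\rangle\,dt-5\int_0^1\!\!\int_0^{1/2}y\,d\tau\,dt.$$

We have $|y|\le m$ and $|Z|\le c_1m$ with an absolute constant $c_1\ge1$. For $0<r\le c_1m$,

$$r\,|\theta(t,r)-\theta(t,m)|\le r\,|\ell(r)-\ell(m)|\le\frac{r\,|\log(r/m)|}{\ell(m)}=O\Big(\frac m{\ell(m)}\Big).$$

Both phases may therefore be replaced by $\theta(t,m)$ with an error of this size. By (5.5),

$$I_0=\int_0^{1/2}\!\!\int_0^1y\,\big[h(\theta(t,m)-4\pi\tau)-5\big]\,dt\,d\tau+O\Big(\frac m{\ell(m)}\Big).$$

As a function of $t$, the bracket is bounded, has period $4\pi/\ell(m)$, and has mean zero. Its primitive is thus $O(1/\ell(m))$. Since $|y|\le m$ and $\int_0^1|y_t|\,dt\le m$, integration by parts gives $|I_0|\le c_2m/\ell(m)$ with an absolute constant $c_2$. For $c_0\ge c_2$, Jensen's inequality yields

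$$I\ge I_0+\psi(m)\ge0.$$

Hence $\tilde x=0$ is optimal.

Now take any multipliers satisfying (i)–(iii). Here $E(q)=\varnothing$ and $N_C=\{0\}$, so $\mu=0$, $\zeta=0$, and $\lambda=1$. The function $g(q,\cdot)$ is continuously differentiable near zero.

We use two standard formulas for a Lipschitzian mapping $f$. First, $(z^*,-p)$ is normal to its graph at the origin if and only if $z^*\in\partial\langle p,f\rangle(0)$ [14, Proposition 9.24]. Second, the convex hull of this subdifferential is the convex hull of the limits of gradients taken outside any prescribed null set [14, Theorem 9.61].

Put $p=1+Y^*$. Since $r\ell'(r)\to0$ as $r\to0$, the derivatives of $\theta$ do not contribute to the limits of gradients. Condition (iii) thus gives $y^*=0$ and the following relations:

- for $\tau>1/2$, the $Y$-component of $\xi^1$ lies in $\{2i\theta p:0\le\theta\le2\pi\}$, and all other components of $\xi$ vanish;
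- for $\tau\le1/2$, the $y$-component $\xi^0_y$ of $\xi^0$ satisfies $\xi_y^0\le\max_\theta\langle p,B(\tau,\theta)\rangle-5$, and all other components vanish.

In particular $R=0$, so $p$ does not depend on $\sigma$. By (3.1) and (4.1), $p=1$ at $\tau=1$. The derivative $p_\tau$ is orthogonal to $p$ for $\tau>1/2$ and vanishes for $\tau<1/2$. Hence $p=e^{i\phi(t,\omega)}$ for $\tau\le1/2$.

Furthermore, $0=y^*=T_0^*\bar\xi_y^0$, so $\bar\xi_y^0=0$ a.e. By (5.5) and continuity in $\tau$, we get for a.e. $t$

$$\int_0^1h(\phi(t,\omega)-4\pi\tau)\,d\omega\ge5,\qquad0\le\tau\le1/2.$$

The mean of the left side over this interval is exactly $5$, so equality holds throughout. Comparing Fourier coefficients in $\tau$ gives

$$\int_0^1e^{ij\phi(t,\omega)}\,d\omega=0\qquad\text{for all }j\ge1.$$

These equalities characterize the uniform distribution on the circle. □

*Remark 5.6.* Both labels can be needed at once. In $\mathbb R^6$, take the product of (5.6) with a copy in which $t$ and $\tau$ are interchanged, and add the two functionals. Condition (iii) splits into two blocks, and Theorem 5.5 applies to each. For a.e. $q\in[0,1/2]^2$, the function $x^*(q,\cdot,\cdot)$ is then uniformly distributed on a two-dimensional torus, with one angle depending on $\omega$ and the other on $\sigma$.
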